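# A Self-Tuning Approximate Method of Multipliers with a Problem-Independent Linear Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex composite optimization over a network whose nodes hold different nonsmooth functions. On such problems, ADMM and the Approximate Method of Multipliers (AMM) can converge sublinearly even under strong convexity. We show that a suitably learned surrogate function removes this limitation. In the proposed Self-Tuning AMM, each node perturbs its subproblem at random and updates its own penalty matrix from the responses. Each update contracts the weighted squared distance to a primal-dual solution by an absolute factor in expectation. Combined with a smoothing step, the method reaches relative accuracy $\mu$ in $O(n\log(1/\mu))$ iterations with $O(\log(1/\mu))$ penalty updates, where $n$ is the total number of local variables. This holds for every convex problem that has a primal-dual solution, and no strong convexity, error bound or condition number is involved. The result extends to arbitrary linear coupling constraints. In particular, it gives a variant of ADMM with diagonal penalties that solves linear programs in $O(n^3\log(1/\mu))$ arithmetic operations.

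## I. Introduction

The subject of this paper is the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad\sum_{i=1}^N F_i(x),\qquad F_i=f_i+h_i.\tag{1}$$

Here $f_i$ is convex and differentiable, and $h_i$ is proper, closed and convex. The functions $h_i$ may differ from one another and may encode private constraints. The pair $(f_i,h_i)$ is known only to node $i$ of a connected undirected graph $\mathcal G$, and messages travel only along the edges of $\mathcal G$.

Many algorithms for (1) descend from the Method of Multipliers and ADMM [2]. Wu and Lu [1] made this precise with their Approximate Method of Multipliers (AMM), whose primal step contains a freely chosen surrogate function. The surrogate may vary with time and need not be separable. Their experiments show that a surrogate fitted to the data speeds up convergence. For nonzero $h_i$, however, their guarantee is $O(1/k)$ for every surrogate that they analyze, even under strong convexity. This raises the question of how much a good surrogate can achieve, and whether the nodes can find one.

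Existing results do not answer this question. The general guarantees for distributed proximal methods remain sublinear [3], [4]. Linear rates are known for strongly convex problems with a common nonsmooth term [5], and under error bounds such as those of piecewise linear-quadratic problems [6], [7]. These rates depend on the data and can be arbitrarily slow. For non-identical $h_i$, the usual proximal gradient methods admit no dimension-free linear rate [5].

Adaptive penalties have also been studied for a long time [8]–[11]. Their analyses limit the variation of the penalty so that the guarantees for a fixed penalty survive. Provable gains from metric selection are known under smoothness and strong convexity [12].

In this paper, we develop a *Self-Tuning AMM* (ST-AMM), in which each node learns a matrix that reflects the curvature of its entire function $F_i$, kinks and constraints included. We prove that the resulting rate is linear and depends only on the number of variables. Under general convexity, a smoothed version drives the objective error and the consensus error to zero at this rate. If each $f_i$ is locally restricted strongly convex, the iterates converge at such a rate without smoothing. To our knowledge, no penalty rule was previously known to make a method of ADMM type linearly convergent on all convex problems with a primal-dual solution.

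The analysis differs from the usual one in the role of the penalty update. We do not treat the update as an error to be controlled. We show that the update itself contracts the standard Lyapunov function. After enough iterations, the remaining primal error lies in directions in which the local functions are flat, and the remaining dual error lies in directions in which they are stiff. Random probing tells the two kinds of directions apart. Lowering the penalty along the first kind and raising it along the second reduces both weighted errors.

The closest earlier idea is to alternate a first-order procedure with a rescaling, due to Chubanov [13] for linear feasibility and extended to symmetric cones by Peña and Soheili [14]. Xiong and Freund [15] show that rescaling by a barrier Hessian improves the geometry seen by a primal-dual method. These works use the explicit structure of a cone, whereas ST-AMM accesses an arbitrary $F_i$ only through proximal steps. We also borrow restarts from the running average [7], Gaussian smoothing [16], and randomized curvature estimation [17].

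Linear rates that depend only on the dimension are classical for cutting-plane methods [18], [19]. A coordinator running such a method on (1) needs fewer iterations than ST-AMM when $N$ is large. Our contribution is that a multiplier method attains a rate of this kind, with locally learned penalties and without a common localization set.

Section II develops ST-AMM and its distributed implementation, and Section III discusses special cases. Section IV states the convergence results, and Section V concludes. The longer proofs are collected in the Appendix.

**Notation and Definition:** The Euclidean norm is $\|\cdot\|$. For $A\succeq0$, we write $\|x\|_A^2=x^\top Ax$ and $\langle x,y\rangle_A=x^\top Ay$, and $A^\dagger$ is the pseudoinverse. The distance in the norm $\|\cdot\|_A$ is $\operatorname{dist}_A$, and $\operatorname{sym}(B)=(B+B^\top)/2$. The convex conjugate of $F$ is $F^*$. The Fenchel–Young inequality states that $F(x)+F^*(g)\ge\langle x,g\rangle$, with equality if $g\in\partial F(x)$.

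## II. Self-Tuning Approximate Method of Multipliers and Distributed Design

We develop the method for the more general problem

$$\underset{\mathbf x\in S}{\text{minimize}}\quad F(\mathbf x):=\sum_{i=1}^NF_i(x_i),\tag{2}$$

where $\mathbf x=(x_1,\dots,x_N)$, $x_i\in\mathbb R^{d_i}$, $n=\sum_id_i$, and $S$ is any linear subspace of $\mathbb R^n$. Problem (1) is the case $S=\{\mathbf x: x_1=\dots=x_N\}$, with $n=Nd$.

**Assumption 1.** Each $F_i$ is proper, closed and convex. There exist $\mathbf x^\star\in S$ and $\mathbf g^\star\in\partial F(\mathbf x^\star)\cap S^\perp$.

We call such a pair a primal-dual solution. The analysis in [1] also uses one. We fix it and write $\mathbf q^\star=-\mathbf g^\star$.

### A. Self-Tuning Approximate Method of Multipliers

Let $M=\operatorname{diag}(M_1,\dots,M_N)$, where $M_i\succ0$ is the penalty matrix of block $i$. Split it as $M=A+H$, with $A,H\succeq0$ and $\operatorname{Null}(H)=S$. Starting from any $\mathbf x^0$ and $\mathbf q^0\in S^\perp$, consider

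$$\begin{aligned}\mathbf x^{k+1}&=\arg\min_{\mathbf x}\;F(\mathbf x)+\tfrac12\|\mathbf x-\mathbf x^k\|_A^2+\tfrac12\|\mathbf x\|_H^2+\langle\mathbf q^k-\mathbf e^k,\mathbf x\rangle,\\ \mathbf q^{k+1}&=\mathbf q^k+H\mathbf x^{k+1},\end{aligned}\tag{3}$$

where $\mathbf e^k$ is a probing input. For $\mathbf e^k=0$, this is the AMM recursion of [1] with the surrogate $u^k(\mathbf x)=\sum_if_i(x_i)+\frac12\|\mathbf x-\mathbf x^k\|_A^2$. Every $\mathbf q^k$ lies in $S^\perp$, and the optimality condition of the primal step is

$$\mathbf g^{k+1}:=\mathbf e^k-A(\mathbf x^{k+1}-\mathbf x^k)-\mathbf q^{k+1}\in\partial F(\mathbf x^{k+1}).\tag{4}$$

Since $A+H$ is block diagonal, the primal step decouples. With $\mathbf b^k=A\mathbf x^k-\mathbf q^k$, it reads

$$x_i^{k+1}=J_i(b_i^k+e_i^k),\qquad J_i(b):=\arg\min_x\;F_i(x)+\tfrac12\|x\|_{M_i}^2-\langle b,x\rangle.\tag{5}$$

ST-AMM operates in epochs. Within an epoch $M$ is fixed, and (3) is run twice for $T$ iterations from the same point $(\mathbf x^0,\mathbf q^0)$.

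The *plain run* uses $\mathbf e^k=0$. It records the averages $\bar{\mathbf x}=\frac1T\sum_{k=1}^T\mathbf x^k$ and $\bar{\mathbf q}=\frac1T\sum_{k=1}^T\mathbf q^k$, and the displacement

$$\Delta^2=\sum_i\Delta_i^2,\qquad\Delta_i^2=\|x_i^T-x_i^0\|_{M_i}^2+\|q_i^T-q_i^0\|_{M_i^{-1}}^2.\tag{6}$$

The *probing run* uses $e_i^k=\sigma_iM_i^{1/2}\omega_i^k$, where the $\omega_i^k$ are independent standard Gaussian vectors. We mark its iterates with a tilde. In each iteration, block $i$ also solves its subproblem with the opposite input and records

$$p_i^k=\frac1{2\sigma_i}M_i^{1/2}\big(J_i(\tilde b_i^k+e_i^k)-J_i(\tilde b_i^k-e_i^k)\big),\qquad r_i^k=\omega_i^k-p_i^k.\tag{7}$$

Thus $p_i^k$ is the normalized response of the minimizer and $r_i^k$ is that of the subgradient. At the end of the epoch, block $i$ computes

$$B_i=\frac1T\sum_{k=0}^{T-1}\operatorname{sym}\big((r_i^k-p_i^k)(\omega_i^k)^\top\big),\qquad M_i^+=M_i^{1/2}\varphi(B_i)M_i^{1/2},\tag{8}$$

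where $\varphi(B)=B+(I+B^2)^{1/2}\succ0$.

The matrix $H$ and the amplitudes $\sigma_i$ are chosen as follows. The slack in these conditions is what permits a distributed implementation.

**Assumption 2.** In every epoch:

(a) $H$ is symmetric, and $0.9\operatorname{dist}_M^2(\mathbf x,S)\le\mathbf x^\top H\mathbf x\le\operatorname{dist}_M^2(\mathbf x,S)$ for all $\mathbf x$.

(b) $\sigma_i\ge\Delta\sqrt{0.9/(nT)}$ for all $i$, and $\sum_id_i\sigma_i^2\le\Delta^2/T$.

Part (a) implies that $\operatorname{Null}(H)=S$ and $A=M-H\succeq0$.

**Algorithm 1: ST-AMM**

1. **Initialization:** Choose any $M_i\succ0$, $\mathbf x^0$, and $\mathbf q^0\in S^\perp$. Set $T=10^6n$.
2. **For** each epoch $s=0,1,\dots$:
   - Form $H$ and $A=M-H$ according to Assumption 2(a).
   - Perform the plain run. If $\Delta=0$, stop and return $(\mathbf x^1,\mathbf g^1)$.
   - Choose the $\sigma_i$ according to Assumption 2(b) and perform the probing run.
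   - Replace each $M_i$ by $M_i^+$, and replace $(\mathbf x^0,\mathbf q^0)$ by $(\bar{\mathbf x},\bar{\mathbf q})$.

No parameter of Algorithm 1 depends on the functions $F_i$. We have not tried to optimize the constant in $T$.

### B. Distributed Implementation

We return to problem (1). Let $P\succeq0$ be a weighted Laplacian of $\mathcal G$, and let $\chi$ be the ratio of its largest eigenvalue to its smallest nonzero eigenvalue. Set

$$\tau=\big\lceil\tfrac12\sqrt\chi\,\ln(20N)\big\rceil.$$

As in accelerated gossip [20], a scaled Chebyshev polynomial $c$ of degree at most $\tau$ satisfies $c(0)=1$ and $|c|\le2e^{-2\tau/\sqrt\chi}\le0.1/N$ on the nonzero spectrum of $P$. Hence $W=c(P)$ obeys $\|W-\mathbf1\mathbf1^\top/N\|\le0.1/N$, and

$$W=W^\top,\qquad W\mathbf1=\mathbf1,\qquad W_{ij}\ge0.9/N.\tag{9}$$

Multiplication by $\mathbf W=W\otimes I_d$ takes $\tau$ rounds. In each round, every node sends one vector in $\mathbb R^d$ to its neighbors. Define

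$$\Sigma_i=\sum_jW_{ij}M_j,\qquad A=M\mathbf W\operatorname{diag}(\Sigma_i^{-1})\mathbf WM,\qquad\sigma_i^2=\frac1{dT}\sum_jW_{ij}\Delta_j^2.\tag{10}$$

This design combines the matrix-weighted averages of Newton–Raphson consensus [21] with the local fusion centers of [22].

**Proposition 1.** *Under (9), the choices (10) with $H=M-A$ satisfy Assumption 2.*

*Proof:* See Appendix A.

Node $i$ obtains $\Sigma_i$ once per epoch, column by column, in $d\tau$ rounds. It obtains $\sigma_i$ in $\tau$ rounds, and $\sigma_i=0$ signals that $\Delta=0$. Each iteration requires one product with $A$, which costs $2\tau$ rounds, and one further product gives $A\mathbf x^0$. An epoch therefore takes at most $5T\tau$ rounds and $3T$ local minimizations per node. The nodes need neither shared randomness nor a common penalty matrix.

## III. Specializations and Connections

### A. ADMM

Let $\Pi_M$ be the projection onto $S$ in the norm $\|\cdot\|_M$. Then $H=M(I-\Pi_M)$ and $\sigma_i^2=\Delta^2/(nT)$ satisfy Assumption 2 for any subspace $S$. The plain run becomes

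$$\begin{aligned}\mathbf x^{k+1}&=\arg\min_{\mathbf x}F(\mathbf x)+\langle\mathbf q^k,\mathbf x\rangle+\tfrac12\|\mathbf x-\Pi_M\mathbf x^k\|_M^2,\\ \mathbf q^{k+1}&=\mathbf q^k+M(\mathbf x^{k+1}-\Pi_M\mathbf x^{k+1}).\end{aligned}\tag{11}$$

This is ADMM [2] with penalty matrix $M$. Taking $S$ to be the graph of a matrix $C$ covers the minimization of $F_1(x)+F_2(Cx)$. The rates in Section IV do not depend on $C$.

### B. Linear and Separable Programming

Consider minimizing $\sum_iF_i(x_i)$ over scalars $x_i$ subject to $C\mathbf x=b$, where $C$ has no more rows than columns. This takes the form (2) after we add a variable $x_0$, let $F_0$ be the indicator of $\{1\}$, and set $S=\{C\mathbf x=bx_0\}$.

Here $M$ is diagonal. An epoch forms $\Pi_M$ in $O(n^3)$ operations and performs $O(n)$ iterations, each costing $O(n^2)$ operations and $O(n)$ scalar proximal steps. For linear programs, each such step costs $O(1)$.

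### C. Second-Order Surrogates

If $F_i$ is quadratic with Hessian $Q_i$, then

$$\mathbb EB_i=I-2M_i^{1/2}(Q_i+M_i)^{-1}M_i^{1/2},$$

which vanishes exactly when $M_i=Q_i$. Rule (8) thus extends the Hessian-based surrogates of [1] to functions that have no Hessian. Since $r_i^k-p_i^k$ compares a dual response with a primal one, the rule can also be viewed as a matrix form of residual balancing [9].

## IV. Convergence Analysis

Let $M$ and $(\mathbf x^0,\mathbf q^0)$ be the data at the start of epoch $s$, and define

$$V_s=\|\mathbf x^0-\mathbf x^\star\|_M^2+\|\mathbf q^0-\mathbf q^\star\|_{M^{-1}}^2.$$

Lemmas 1–3 concern a single epoch. Their expectations are conditional on its start, so the plain run is deterministic. To state them, we make the substitutions

$$\mathbf x\to M^{1/2}(\mathbf x-\mathbf x^\star),\qquad\mathbf q\to M^{-1/2}(\mathbf q-\mathbf q^\star),\qquad\mathbf g\to M^{-1/2}(\mathbf g-\mathbf g^\star).$$

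Accordingly, $S$ becomes $M^{1/2}S$, $H$ becomes $M^{-1/2}HM^{-1/2}$, and $F_i$ becomes

$$x\mapsto F_i(x_i^\star+M_i^{-1/2}x)-F_i(x_i^\star)-\langle g_i^\star,M_i^{-1/2}x\rangle.$$

Because $H\mathbf x^\star=0$ and $\mathbf g^\star=-\mathbf q^\star$, relations (3)–(5) keep their form. The quantities $\Delta$, $p_i^k$, $r_i^k$ and $B_i$ are unchanged. In these *normalized coordinates*,

$$M=I,\qquad\mathbf x^\star=\mathbf q^\star=0,\qquad F_i\ge0,\qquad F_i^*\ge0,\qquad e_i^k=\sigma_i\omega_i^k.$$

Write $\mathbf z=(\mathbf x,\mathbf q)$, $G=\operatorname{diag}(A,H^\dagger)$, and $R=\sqrt{V_s/0.9}$. Also define

$$\Gamma=\frac1T\sum_{k=1}^T\langle\mathbf x^k,\mathbf g^k\rangle,\qquad\tilde\Gamma=\frac1T\sum_{k=1}^T\mathbb E\langle\tilde{\mathbf x}^k,\tilde{\mathbf g}^k\rangle.$$

The first lemma adapts the standard energy estimate for multiplier methods to the two runs.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold. In normalized coordinates, for $0\le k\le T$,*

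$$\|\mathbf z^k\|\le R,\qquad\|\mathbf z^k\|_G\le R,\qquad\mathbb E\|\tilde{\mathbf z}^k-\mathbf z^k\|_G^2\le2\Delta^2.\tag{12}$$

*Moreover, $\Delta\le2R$ and*

$$\|\mathbf z^T-\mathbf z^0\|_G\le1.1\Delta,\qquad\mathbb E\|\tilde{\mathbf z}^T-\mathbf z^0\|_G\le2.5\Delta,\tag{13}$$

$$T\Gamma\le\min\{R^2/2,\;1.1R\Delta\},\qquad T\tilde\Gamma\le4.5R\Delta.\tag{14}$$

*If $\Delta=0$, then $(\mathbf x^1,\mathbf g^1)$ is a primal-dual solution.*

*Proof:* See Appendix B.

The next lemma is the key step. It shows that the error $\bar x_i$ is nearly orthogonal to the subgradient responses of block $i$, and that the error $\bar q_i$ is nearly orthogonal to its primal responses. Define

$$m_i=\frac1T\sum_{k=0}^{T-1}\mathbb E\big[\,|\langle\bar x_i,r_i^k\rangle|+|\langle\bar q_i,p_i^k\rangle|\,\big].$$

**Lemma 2.** *Under the conditions of Lemma 1, if $\Delta>0$, then $\sum_im_i\le20R\sqrt{n/T}$.*

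*Proof:* See Appendix C.

The errors $\bar x_i$ and $\bar q_i$ are unknown to the algorithm. Nevertheless, this near orthogonality forces (8) to reduce their weighted norms.

**Lemma 3.** *Under the conditions of Lemma 2, let $v_i=\|\bar x_i\|^2+\|\bar q_i\|^2$. Then*

$$\mathbb E\big[\|\bar x_i\|_{\varphi(B_i)}^2+\|\bar q_i\|_{\varphi(B_i)^{-1}}^2\big]\le0.57\,v_i+6\sqrt{v_i}\,m_i.$$

*Proof:* See Appendix D.

We now return to the original coordinates. If the algorithm stops, we set all later $V_s$ to zero and let all later iterates equal the returned solution.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For every $s\ge0$,*

$$\mathbb EV_s\le(4/5)^sV_0,$$

*and the plain run of epoch $s$ satisfies*

$$\mathbb E\sum_{k=1}^T\langle\mathbf x^k-\mathbf x^\star,\mathbf g^k-\mathbf g^\star\rangle\le(4/5)^sV_0.\tag{15}$$

*Proof:* Condition on the start of an epoch with $\Delta>0$. By (12) and convexity, $\sum_iv_i\le R^2$. By Lemma 2 and $T=10^6n$, $\sum_im_i\le0.02R$. Summing Lemma 3 over $i$ gives

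$$\mathbb EV_{s+1}\le(0.57+0.12)R^2=\frac{0.69}{0.9}V_s\le\frac45V_s.$$

The first claim follows by induction. The sum in (15) equals $T\Gamma\le R^2/2\le V_s$. After stopping, this sum is zero because $S$ and $S^\perp$ are orthogonal. ∎

Every term in (15) is nonnegative. On its own, (15) does not bound the consensus error, since the $F_i$ may be flat and $M$ may degenerate. The next two subsections convert it into the usual error measures.

### A. Convergence under General Convexity

Since the rate in Theorem 1 involves no condition number, regularization costs only a logarithm. For $\mu\in(0,1/2]$, we use Goebel's self-dual smoothing [23],

$$F_i^\mu(w)=(1-\mu^2)\min_x\Big\{F_i(x)+\frac1{2\mu}\|x-w\|^2\Big\}+\frac\mu2\|w\|^2.$$

Every $w$ can be written uniquely as $x+\mu g$ with $g\in\partial F_i(x)$, and the gradient of the Moreau envelope at $w$ is $g$ [24]. Hence

$$\nabla F_i^\mu(x+\mu g)=g+\mu x\qquad\text{whenever }g\in\partial F_i(x).\tag{16}$$

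Step (5) for $F_i^\mu$ therefore amounts to solving $g+\mu x+M_i(x+\mu g)=b$. This is a single step of the form (5) for $F_i$, with the matrix $(I+\mu M_i)^{-1}(M_i+\mu I)$ and the argument $(I+\mu M_i)^{-1}b$. In this way, every iterate for $F^\mu$ provides a pair $\mathbf g\in\partial F(\mathbf x)$.

We measure the quality of such a pair by

$$\operatorname{res}(\mathbf x,\mathbf g)=\big(\operatorname{dist}^2(\mathbf x,S)+\operatorname{dist}^2(\mathbf g,S^\perp)\big)^{1/2}.$$

For problem (1), the two terms are the squared consensus error and $\|\sum_ig_i\|^2/N$. Let $R_\star^2=\|\mathbf x^\star\|^2+\|\mathbf g^\star\|^2$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. Apply ST-AMM to the functions $F_i^\mu$, starting from $M=I$ and $\mathbf x^0=\mathbf q^0=0$. Let $\mathbf g\in\partial F(\mathbf x)$ be the pair provided by any plain iterate of an epoch $s\ge14\ln(1/\mu)$. Then*

$$\big(\mathbb E\operatorname{res}^2(\mathbf x,\mathbf g)\big)^{1/2}\le2\mu R_\star,\qquad\mathbb E|F(\mathbf x)-F(\mathbf x^\star)|\le6\mu R_\star^2.\tag{17}$$

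*If this procedure is run successively with $\mu_j=2^{-2^j}$, $j=0,1,\dots$, then after any total of $t\ge11$ epochs its latest output satisfies (17) with $\mu$ replaced by $2^{-t/44}$.*

*Proof:* See Appendix E.

Thus (17) is reached in $O(n\log(1/\mu))$ iterations, and the number of penalty updates is $O(\log(1/\mu))$ in every dimension. The data affect the bound only through $R_\star$, which the algorithm does not need to know.

For problem (1), the implementation in Section II-B takes

$$O\big(Nd\sqrt\chi\,\log(2N)\,\log(1/\mu)\big)$$

rounds with messages in $\mathbb R^d$. The objective and consensus errors therefore decay linearly on the whole class of problems for which [1, Theorems 1 and 3] give $O(1/k)$.

For linear programs, Section III-B yields $O(n^3\log(1/\mu))$ arithmetic operations. This has the order of the classical interior-point bound without fast matrix multiplication [25]. In contrast, the iteration bounds for restarted ADMM with a fixed penalty grow with a Hoffman-type constant [7].

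### B. Convergence under Local Restricted Strong Convexity

No smoothing is needed when every node has some curvature at the optimum $x^\star$ of (1).

**Assumption 3.** There exist $\nu>0$ and $\epsilon\in(0,\infty]$ such that, for every $i$,

$$\langle\nabla f_i(x)-\nabla f_i(x^\star),x-x^\star\rangle\ge\nu\|x-x^\star\|^2\qquad\text{whenever }\|x-x^\star\|\le\epsilon.$$

**Theorem 3.** *Suppose Assumptions 1–3 hold for problem (1). Let $E_s=\max_{1\le k\le T}\|\mathbf x^k-\mathbf x^\star\|$, taken over the plain run of epoch $s$. Then $E_s=o(0.9^s)$ almost surely. If $\epsilon=\infty$, then also $\mathbb EE_s^2\le(4/5)^sV_0/\nu$.*

*Proof:* See Appendix F.

The rate is independent of $\nu$, $\epsilon$ and the functions $h_i$. The following example shows that the adaptation is essential.

**Example 1.** Let $N=2$, $d=1$, $f_i(x)=x^2/2$ and $h_i(x)=\frac23|x|^{3/2}$. Run (11) with a fixed penalty $M=\rho I$ from $\mathbf x^0=0$ and $\mathbf q^0=(-1,1)$. By symmetry, $\mathbf x^k=(\alpha_k,-\alpha_k)$ and $\mathbf q^k=(-\beta_k,\beta_k)$, where

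$$\beta_{k+1}=\beta_k-\rho\alpha_{k+1}=\alpha_{k+1}+\sqrt{\alpha_{k+1}}\in(0,1].$$

Hence $\beta_{k+1}^2/4\le\alpha_{k+1}\le\beta_{k+1}^2$, and so $1/\beta_{k+1}-1/\beta_k\le\rho$. It follows that $\alpha_k\ge\frac14(1+\rho k)^{-2}$ for all $k\ge1$. ADMM is thus sublinear for every $\rho$, whereas Theorem 3 applies to this problem.

**Remark 1.** ST-AMM departs from [1] in three ways. It changes $H$ between epochs and restarts from averages. It imposes no uniform bounds on the curvature of the surrogate. It also keeps $f_i$ in the subproblem instead of linearizing it. Our bounds count exact solutions of (5) in real arithmetic, and for a dense $M_i$ these can cost more than Euclidean proximal steps.

## V. Conclusion

We have shown that the freedom to choose the surrogate in AMM is enough to obtain linear convergence on every convex problem with a primal-dual solution. The nodes learn suitable surrogates from their own proximal responses, and the resulting rate depends only on the number of variables and on the network. The same rule gives a variant of ADMM with a problem-independent linear rate under arbitrary linear constraints. We have not established that the epoch length $O(Nd)$ is optimal, and we report no experiments. Reducing its dependence on $N$ and allowing linearized or inexact subproblems remain open.

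## Appendix

Appendices B–D use normalized coordinates and the following facts. The maps $J_i$, $I-J_i$ and $I-2J_i$ are nonexpansive [24]. Consequently, given the iterates up to time $k$, each of $p_i^k$, $r_i^k$ and $r_i^k-p_i^k$ is an odd, 1-Lipschitz function of $\omega_i^k$. In particular, each has norm at most $\|\omega_i^k\|$.

The Gaussian Poincaré inequality [26] states that $\operatorname{Var}\psi(\omega)\le\mathbb E\|\nabla\psi(\omega)\|^2$ for a standard Gaussian vector $\omega$ and a locally Lipschitz function $\psi$. Let $y$ be any of the three vectors above, and let $v$ be fixed. Applying the inequality to $\langle v,y\rangle$ and then to its square gives, conditionally on the past,

$$\mathbb E\langle v,y\rangle^2\le\|v\|^2,\qquad\mathbb E\langle v,y\rangle^4\le5\|v\|^4.\tag{18}$$

All probing iterates are Lipschitz functions of Gaussian vectors, so they have finite moments.

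### A. Proof of Proposition 1

Minimizing a quadratic gives

$$\min_y\sum_jW_{ij}\|x_j-y\|_{M_j}^2=\sum_jW_{ij}\|x_j\|_{M_j}^2-\Big\|\sum_jW_{ij}M_jx_j\Big\|_{\Sigma_i^{-1}}^2.$$

By (9) and (10), the sum of the right side over $i$ equals $\mathbf x^\top H\mathbf x$. On the left side, using the same $y$ for every $i$ bounds the sum from above by $\operatorname{dist}_M^2(\mathbf x,S)$. Using $W_{ij}\ge0.9/N$ bounds it from below by $0.9\operatorname{dist}_M^2(\mathbf x,S)$.

Likewise, (9) gives $\sigma_i^2\ge0.9\Delta^2/(NdT)$ and $\sum_id\sigma_i^2=\Delta^2/T$. ∎

### B. Proof of Lemma 1

The eigenvalues of $H$ on $S^\perp$ lie in $[0.9,1]$, and $A+H=I$. Thus, whenever $\mathbf q\in S^\perp$,

$$0.9\|\mathbf z\|_G^2\le\|\mathbf z\|^2\le\|\mathbf z\|_G^2+\|\mathbf x\|_H^2.\tag{19}$$

Let $\delta$ denote the difference between two trajectories of (3). Since $\delta\mathbf q^{k+1}\in S^\perp$, we have

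$$\langle\delta\mathbf x^{k+1},\delta\mathbf q^{k+1}\rangle=\langle\delta\mathbf q^{k+1}-\delta\mathbf q^k,\delta\mathbf q^{k+1}\rangle_{H^\dagger}.$$

Combining this with (4) gives

$$\|\delta\mathbf z^{k+1}\|_G^2+\|\delta\mathbf z^{k+1}-\delta\mathbf z^k\|_G^2+2\langle\delta\mathbf x^{k+1},\delta\mathbf g^{k+1}\rangle=\|\delta\mathbf z^k\|_G^2+2\langle\delta\mathbf x^{k+1},\delta\mathbf e^k\rangle.\tag{20}$$

The third term is nonnegative because $\partial F$ is monotone.

First compare the plain run with the zero trajectory. By (19), $\|\mathbf z^0\|_G\le R$, so (20) gives $\|\mathbf z^k\|_G\le R$ and $2T\Gamma\le R^2$. Since $\|\mathbf z^{k+1}-\mathbf z^k\|_G^2\ge\|\mathbf x^{k+1}\|_H^2$, relations (19) and (20) also give $\|\mathbf z^{k+1}\|\le R$. Clearly $\|\mathbf z^0\|\le R$ as well. Hence $\Delta=\|\mathbf z^T-\mathbf z^0\|\le2R$.

If $\Delta=0$, summing (20) yields $\|\mathbf z^1-\mathbf z^0\|_G=0$. Then $H\mathbf x^1=0$ and $\mathbf g^1=-\mathbf q^1\in S^\perp$, so $(\mathbf x^1,\mathbf g^1)$ is a primal-dual solution.

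Next compare the two runs. By the symmetry of $\omega_i^k$ and Assumption 2(b),

$$\mathbb E\langle\tilde{\mathbf x}^{k+1},\mathbf e^k\rangle=\sum_i\sigma_i^2\,\mathbb E\langle p_i^k,\omega_i^k\rangle\le\sum_i\sigma_i^2d_i\le\frac{\Delta^2}T,\tag{21}$$

whereas $\mathbb E\langle\mathbf x^{k+1},\mathbf e^k\rangle=0$. The runs start at the same point, so summing (20) completes the proof of (12). Then (13) follows from (19), $0.9^{-1/2}<1.1$, and $0.9^{-1/2}+\sqrt2<2.5$.

Finally, compare each run with the zero trajectory, and note that $\|\mathbf z^0\|_G^2-\|\mathbf z\|_G^2\le2R\|\mathbf z-\mathbf z^0\|_G$ for every $\mathbf z$. Summing (20) and using (13) and (21), we obtain $T\Gamma\le1.1R\Delta$ and $T\tilde\Gamma\le2.5R\Delta+\Delta^2\le4.5R\Delta$. ∎

### C. Proof of Lemma 2

Let $\bar{\mathbf g}=\frac1T\sum_{k=1}^T\mathbf g^k$. Convexity and the Fenchel–Young equality give

$$F(\bar{\mathbf x})+F^*(\bar{\mathbf g})\le\Gamma.\tag{22}$$

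Fix $i$ and $k$. Let $x^\pm=J_i(\tilde b_i^k\pm e_i^k)$ and $g^\pm=\tilde b_i^k\pm e_i^k-x^\pm\in\partial F_i(x^\pm)$. Then $x^+-x^-=2\sigma_ip_i^k$ and $g^+-g^-=2\sigma_ir_i^k$. The pair $(x^+,g^+)$ equals $(\tilde x_i^{k+1},\tilde g_i^{k+1})$ and has the same distribution as $(x^-,g^-)$.

Put $D(g)=F_i(\bar x_i)+F_i^*(g)-\langle\bar x_i,g\rangle\ge0$. Then

$$2\sigma_i\langle\bar x_i,r_i^k\rangle=F_i^*(g^+)-F_i^*(g^-)-D(g^+)+D(g^-).$$

All four function values on the right are nonnegative. Taking absolute values and expectations therefore gives

$$\sigma_i\,\mathbb E|\langle\bar x_i,r_i^k\rangle|\le F_i(\bar x_i)+\mathbb E\big[2F_i^*(g^+)-\langle\bar x_i,g^+\rangle\big].$$

Exchanging the roles of $F_i$ and $F_i^*$ gives

$$\sigma_i\,\mathbb E|\langle\bar g_i,p_i^k\rangle|\le F_i^*(\bar g_i)+\mathbb E\big[2F_i(x^+)-\langle x^+,\bar g_i\rangle\big].$$

Let $m_i'$ be defined like $m_i$, with $\bar g_i$ in place of $\bar q_i$. Let $\hat{\mathbf x}$, $\hat{\mathbf q}$ and $\hat{\mathbf g}$ be the expected averages of the probing iterates over $k=1,\dots,T$. We add the last two inequalities, sum over $i$, and average over $k$. By (22) and $F_i(x^+)+F_i^*(g^+)=\langle x^+,g^+\rangle$, the result is

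$$\sum_i\sigma_im_i'\le\Gamma+2\tilde\Gamma-\langle\bar{\mathbf x},\hat{\mathbf g}\rangle-\langle\hat{\mathbf x},\bar{\mathbf g}\rangle.\tag{23}$$

To bound the inner products, we average (3) and (4), which gives

$$H\bar{\mathbf x}=\frac{\mathbf q^T-\mathbf q^0}T,\qquad\bar{\mathbf g}=-\bar{\mathbf q}-\frac{A(\mathbf x^T-\mathbf x^0)}T.\tag{24}$$

Since $\mathbb E\mathbf e^k=0$, the same identities hold for $\hat{\mathbf x}$, $\hat{\mathbf q}$ and $\hat{\mathbf g}$, with $\mathbb E\tilde{\mathbf z}^T$ in place of $\mathbf z^T$. Moreover, $\langle\mathbf x,\mathbf q\rangle=\langle H\mathbf x,\mathbf q\rangle_{H^\dagger}$ for $\mathbf q\in S^\perp$. Consequently,

$$-\langle\bar{\mathbf x},\hat{\mathbf g}\rangle-\langle\hat{\mathbf x},\bar{\mathbf g}\rangle=\frac{\langle\bar{\mathbf z},\mathbb E\tilde{\mathbf z}^T-\mathbf z^0\rangle_G+\langle\hat{\mathbf z},\mathbf z^T-\mathbf z^0\rangle_G}T.$$

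By (12), $\|\bar{\mathbf z}\|_G\le R$ and $\|\hat{\mathbf z}\|_G\le R+\sqrt2\Delta\le4R$. By (13), the last display is thus at most $6.9R\Delta/T$. Together with (14) and (23), this gives $\sum_i\sigma_im_i'\le17R\Delta/T$. Assumption 2(b) then yields

$$\sum_im_i'\le18R\sqrt{n/T}.$$

It remains to replace $\bar g_i$ by $\bar q_i$. By (18), $m_i\le m_i'+\|\bar g_i+\bar q_i\|$. By (24),

$$\sum_i\|\bar g_i+\bar q_i\|\le\sqrt N\,\Delta/T\le2R\sqrt{n/T},$$

which completes the proof. ∎

### D. Proof of Lemma 3

We omit the index $i$ and write $d$ for $d_i$. For symmetric $B$, the spectral theorem gives

$$\varphi(B)^{-1}=\varphi(-B),\qquad\varphi(\pm B)\preceq I\pm B+\tfrac12B^2.\tag{25}$$

We first bound the quadratic term. Let $y^k=r^k-p^k$ and $Y^k=\operatorname{sym}(y^k(\omega^k)^\top)$, and let $\mathbb E_k$ denote expectation given the iterates up to time $k$. For unit vectors $u$ and $v$, (18) and the Cauchy–Schwarz inequality give $|\mathbb E_k\langle u,y^k\rangle\langle v,\omega^k\rangle|\le1$. Hence $\|\mathbb E_kY^k\|\le1$.

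Since $\|y^k\|\le\|\omega^k\|$ and $\mathbb E\|\omega^k\|^4\le3d^2$, (18) also gives

$$\mathbb E_k\|Y^kv\|^2\le\tfrac12\mathbb E_k\big[\|\omega^k\|^2\big(\langle\omega^k,v\rangle^2+\langle y^k,v\rangle^2\big)\big]\le\tfrac12(3+\sqrt{15})d\le4d.$$

The vectors $(Y^k-\mathbb E_kY^k)v$ are martingale differences, so they are orthogonal in $L^2$. Therefore

$$\big(\mathbb E\|Bv\|^2\big)^{1/2}\le1+2\sqrt{d/T}\le1.002.\tag{26}$$

We next bound the linear term. If $X$ is a standard normal variable with density $\phi$, then

$$\mathbb E(|X|-3)_+^2\le2\phi(3)\int_0^\infty t^2e^{-3t}\,dt=\frac{4\phi(3)}{27}<0.03^2.$$

Combining $|X|\le3+(|X|-3)_+$ with the Cauchy–Schwarz inequality and (18), we find

$$\mathbb E\langle\bar x,\omega^k\rangle\langle\bar x,r^k\rangle\le3\|\bar x\|\,\mathbb E|\langle\bar x,r^k\rangle|+0.03\|\bar x\|^2.$$

Here we used that $\bar x$ is determined before the probing run. The same inequality holds with $(\bar q,p^k)$ in place of $(\bar x,r^k)$. Since $y^k=2r^k-\omega^k$ and $-y^k=2p^k-\omega^k$, it follows that

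$$\mathbb E\big[\bar x^\top B\bar x-\bar q^\top B\bar q\big]\le-0.94\,v_i+6\sqrt{v_i}\,m_i.\tag{27}$$

Substituting (26) and (27) into (25) proves the lemma, because $1-0.94+1.002^2/2<0.57$. ∎

### E. Proof of Theorem 2

The function $F^\mu$ is differentiable and strongly convex. It therefore has a minimizer $\mathbf w$ on $S$, and $\nabla F^\mu(\mathbf w)\in S^\perp$. Write $\mathbf w=(1-\mu^2)\mathbf u$ and $\nabla F^\mu(\mathbf w)=(1-\mu^2)\mathbf v$. By (16), the pair

$$\mathbf x_\mu=\mathbf u-\mu\mathbf v,\qquad\mathbf g_\mu=\mathbf v-\mu\mathbf u$$

satisfies $\mathbf g_\mu\in\partial F(\mathbf x_\mu)$. Since $\mathbf u,\mathbf x^\star\in S$ and $\mathbf v,\mathbf g^\star\in S^\perp$, monotonicity gives

$$0\le\langle\mathbf x_\mu-\mathbf x^\star,\mathbf g_\mu-\mathbf g^\star\rangle=-\mu\langle\mathbf u-\mathbf x^\star,\mathbf u\rangle-\mu\langle\mathbf v-\mathbf g^\star,\mathbf v\rangle.$$

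Hence $\|(\mathbf u,\mathbf v)\|\le R_\star$. It follows that $V_0\le R_\star^2$ for the smoothed problem, and that

$$\operatorname{res}(\mathbf x_\mu,\mathbf g_\mu)\le\mu R_\star,\qquad\|(\mathbf x_\mu,\mathbf g_\mu)\|\le\sqrt{1+\mu^2}\,R_\star.\tag{28}$$

Put $\delta\mathbf x=\mathbf x-\mathbf x_\mu$ and $\delta\mathbf g=\mathbf g-\mathbf g_\mu$. By (16) and monotonicity, the corresponding term in (15) for the smoothed problem is

$$\langle\delta\mathbf x+\mu\delta\mathbf g,\;\delta\mathbf g+\mu\delta\mathbf x\rangle\ge\mu\|(\delta\mathbf x,\delta\mathbf g)\|^2.$$

For $s\ge14\ln(1/\mu)$ we have $(4/5)^s\le\mu^3$, so Theorem 1 gives $\mathbb E\|(\delta\mathbf x,\delta\mathbf g)\|^2\le\mu^2R_\star^2$. Since $\operatorname{res}$ is 1-Lipschitz, (28) yields the first bound in (17). It also yields $\mathbb E\|(\mathbf x,\mathbf g)\|^2\le4R_\star^2$.

By convexity,

$$\langle\mathbf g^\star,\mathbf x-\mathbf x^\star\rangle\le F(\mathbf x)-F(\mathbf x^\star)\le\langle\mathbf g,\mathbf x-\mathbf x^\star\rangle.$$

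Splitting both inner products along $S$ and $S^\perp$ gives

$$|F(\mathbf x)-F(\mathbf x^\star)|\le\operatorname{res}(\mathbf x,\mathbf g)\big(\|(\mathbf x,\mathbf g)\|+R_\star\big).$$

The second bound in (17) now follows from the Cauchy–Schwarz inequality.

Finally, the run with parameter $\mu_j$ takes $\lceil14\cdot2^j\ln2\rceil+1\le11\cdot2^j$ epochs. If $j$ is the last run completed after $t\ge11$ epochs, then $t<\sum_{l=0}^{j+1}11\cdot2^l<44\cdot2^j$. Hence $\mu_j\le2^{-t/44}$. ∎

### F. Proof of Theorem 3

The derivative of $f_i$ along any ray from $x^\star$ is nondecreasing, and $\partial h_i$ is monotone. Assumption 3 therefore implies that, for every $g\in\partial F_i(x)$,

$$\langle x-x^\star,g-g_i^\star\rangle\ge\nu\|x-x^\star\|\min\{\|x-x^\star\|,\epsilon\}.\tag{29}$$

For $\epsilon=\infty$, the bound in expectation follows from (15).

In general, let $Z_s$ denote the sum in (15). Theorem 1 gives $\mathbb E\sum_s0.81^{-s}Z_s<\infty$, so $Z_s=o(0.81^s)$ almost surely. By (29), almost surely all local iterates of the plain runs eventually lie within $\epsilon$ of $x^\star$. From then on $\nu E_s^2\le Z_s$, and hence $E_s=o(0.9^s)$. ∎
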